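# Population Monotonic Cost Recovery in Transshipment Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a transshipment game, $n$ retailers order stock at their own locations and pay to move it among themselves once demand is known. An allocation scheme is population monotonic if no member's bill rises when the coalition grows. When shipping is free and demands are independent and log-concave, such a scheme is known to recover the whole cost. We study how much can be recovered when shipping is costly. Demands are independent, with finite nonnegative means and otherwise arbitrary distributions. All retailers have the same holding cost $h$ and shortage cost $p\ge h$. When shipping costs are distances in the plane and $p/h$ is fixed, an explicit inverse-square formula gives the optimal cost of every coalition within a factor $O(\sqrt{\ln\ln n})$, wherever the retailers are located. This leads to a population monotonic scheme that recovers a fraction $\Omega(1/(\sqrt{\ln\ln n}+\ln(p/h)))$ of the cost in the plane. For arbitrary metric shipping costs, a fraction $\Omega(1/\ln n)$ can be recovered, uniformly in $p/h$. The uniform guarantee is optimal up to a factor $O(\ln\ln n)$: if $p/h$ may grow with $n$, there are games on a line with log-concave demands in which no such scheme recovers more than $O(\ln\ln n/\ln n)$.

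**Keywords:** transshipment • cooperative games • population monotonicity • cost recovery • optimal matching

## 1. Introduction

Consider a cooperative of farm-supply stores scattered over a region. Each store keeps its own stock. When one runs short, it is resupplied by another that has a surplus, provided the trip is worth making. A store at the edge of the region now applies to join. Its arrival changes how much its neighbors should order and which routes are used, and these changes spread through the network. If admission needs the consent of the current members, the cooperative needs a way of billing them under which none has a reason to object.

Sprumont (1990) formalized this requirement as a population monotonic allocation scheme (PMAS). Chen et al. (2019) brought it to the newsvendor game. They proved that a PMAS exists when demands are independent and log-concave, and that the game is convex if these demands are also continuous. They closed by asking for schemes of wider applicability and for an understanding of what limits the growth of cooperation in supply chains.

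In the newsvendor game, stock moves between members for free, so a coalition's cost depends on a single sum of random variables. With shipping costs, the cost is the expected value of a network flow problem. Two members may be useful to each other only through a third, and an entrant can draw away shipments on which an incumbent relied. The core of this transshipment game is nonempty (Slikker et al. 2005). We know of no earlier guarantee for population monotonic schemes in it.

We keep population monotonicity as an exact requirement and ask what fraction of the cost the bills can cover. Our main results assume independent demands and common cost parameters $p\ge h$.

1. In the plane, for fixed $p/h$, the cost of every coalition is given by one explicit integral up to a factor $O(\sqrt{\ln\ln n})$. No assumption is made on the locations or on the shapes of the distributions. The integral defines a convex game and a simple *inverse-square rule* for sharing the cost. The error of the formula can be of order $(\ln\ln n)^{1/4}$, so a double logarithm cannot be avoided with this formula.

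2. In the plane, adding charges for regional safety stock gives a scheme that recovers a fraction $\Omega(1/(\sqrt{\ln\ln n}+\ln(p/h)))$.

3. For every metric, a fraction $\Omega(1/\ln n)$ can be recovered, however large $p/h$ is.

4. The last guarantee is optimal up to a factor $O(\ln\ln n)$. When $p/h$ grows with $n$, the recoverable fraction can be $O(\ln\ln n/\ln n)$, even on a line and with continuous log-concave demands. Shipping costs can therefore take a game from full recovery to vanishing recovery.

The results concern orders of magnitude. Our absolute constants are large, and we have not tried to optimize them.

Section 2 reviews related work and Section 3 defines the model. Sections 4 and 5 treat networks in the plane and general networks. Section 6 lists open problems. Proofs are in the appendix.

## 2. Literature Review

Hartman et al. (2000) and Müller et al. (2002) study the core of the newsvendor game. Anupindi et al. (2001) use dual prices to divide the gains from transshipment after demand is realized. Slikker et al. (2005) prove that the core is nonempty when orders are also chosen jointly. Özen et al. (2008) and Chen and Zhang (2009) treat systems with warehouses. The closest work to ours is Chen et al. (2019), whose model is the case of zero shipping costs. Blier-Wong and Lauzier (2026) give further sufficient conditions for a PMAS in risk-sharing pools, which have no spatial component. Govindarajan et al. (2021) and Fafe and Goyal (2026) study ordering policies for the multilocation newsvendor problem.

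Population monotonic schemes are called cross-monotonic in mechanism design, where they yield group-strategyproof mechanisms (Moulin and Shenker 2001). The recovered fraction is the usual measure of their quality. Pál and Tardos (2003) recover one third of the cost in metric facility location. Immorlica et al. (2008) bound the recoverable fraction by averaging over random coalitions, and we use their technique for Proposition 5.

The planar problem is related to random matching. Ajtai et al. (1984) determine the order of the cost of matching uniform random points in a square, using a test function built on many scales. Caracciolo et al. (2014) propose replacing the optimal flow by a linear one. Ambrosio et al. (2019) justify this for uniform samples with a Lipschitz approximation argument. See also Talagrand (2018) and Bobkov and Ledoux (2021). We borrow all three ideas. The difficulty here is that a coalition can be any subset of the locations, so the lower bound must hold for every weighted point set. Randomness is essential to such a bound. By Naor and Schechtman (2007), no linear flow rule in the plane is within a factor $o(\sqrt{\ln n})$ of optimal on every realization.

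For general metrics we use the random trees of Fakcharoenphol et al. (2004) and the heavy paths of Sleator and Tarjan (1983). We also need a constant-factor estimate for a single pooled location. It is in the spirit of Latała (1997) and Hitczenko and Montgomery-Smith (2001). We prove the version we need as Lemma 3 and do not count it among our contributions.

## 3. Problem Formulation

Let $N=\{1,\dots,n\}$ with $n\ge3$. Player $i$ faces demand $X_i$, where $E|X_i|<\infty$ and $EX_i\ge0$. Demands are independent. We write $Y_i=X_i-EX_i$, $Y_S=\sum_{i\in S}Y_i$, and $Y^S=(Y_i)_{i\in S}$.

A leftover unit costs $h>0$ and a unit of shortage costs $p\ge h$. (If $p<h$, lowering $h$ to $p$ changes all costs by a factor of at most $h/p$.) Shipping a unit from $i$ to $j$ costs $d_{ij}$. We assume that $d$ is a metric, except that distinct players may be at distance zero.

Let $x_i$ be demand minus stock at location $i$. Coalition $S$ chooses shipments $t$, leftovers $o$, and shortages $u$ at cost

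$$Q_S(x)=\min_{t,o,u\ge0}\Big\{\sum_{i,j\in S}d_{ij}t_{ij}+\sum_{i\in S}(ho_i+pu_i):\ x_i=u_i-o_i+\sum_{j\in S}(t_{ji}-t_{ij}),\ i\in S\Big\}.\tag{1}$$

By linear programming duality,

$$Q_S(x)=\max\Big\{\sum_{i\in S}y_ix_i:\ -h\le y_i\le p,\ |y_i-y_j|\le d_{ij}\Big\}.\tag{2}$$

In particular, $Q_S$ is subadditive. Orders are placed before demand is seen, and the *transshipment game* is

$$c(S)=\min_{q\in\mathbb R_+^S}E\,Q_S\big((X_i-q_i)_{i\in S}\big).$$

When $d=0$, this is the newsvendor game.

**Definition 1.** A scheme $(l_{i,S})_{i\in S\subseteq N}$ is *population monotonic* if $l_{i,S}\ge l_{i,T}$ whenever $i\in S\subseteq T$. It *recovers a fraction $\alpha$* if

$$\alpha\,c(S)\le\sum_{i\in S}l_{i,S}\le c(S)\quad\text{for all }S\subseteq N.$$

A PMAS is the case $\alpha=1$. Under any such scheme, no subgroup pays more than it would cost on its own. Dividing the bills by $\alpha$ gives a population monotonic scheme that needs no subsidy and collects at most $c(S)/\alpha$.

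A cost game $g$ with $g(\emptyset)=0$ is *convex* if it is submodular. Every convex game has a PMAS (Sprumont 1990). To recover a fraction $\alpha$, it therefore suffices to find a convex game $g$ with $\alpha c\le g\le c$.

The letter $C$ denotes a positive absolute constant whose value may change between occurrences.

## 4. Networks in the Plane

In this section player $i$ is located at $z_i\in\mathbb R^2$, and $d_{ij}=|z_i-z_j|$. Define the *intensity* of player $i$ at a point $z$, and the game $\Gamma$, by

$$I_i(z)=\frac{Y_i^2}{|z-z_i|^2}\,1_{\{|z-z_i|\le h\}},\qquad \Gamma(S)=E\int_{\mathbb R^2}\Big(\sum_{i\in S}I_i(z)\Big)^{1/2}dz.$$

To interpret $\Gamma$, imagine that each player spreads its deviation $Y_i$ evenly in all directions. At distance $r$, the resulting flow has size proportional to $|Y_i|/r$. Independent flows through a point partly cancel, so they combine by a square-root law. The square root of a nonnegative additive set function is submodular, so $\Gamma$ is a convex game.

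This routing makes no attempt to match surpluses with shortages. Our main result is that it nevertheless captures the optimal cost, up to a very slowly growing factor.

**Proposition 1.** *For any locations in the plane, any independent demands, and $p\ge h$,*

$$\frac{\Gamma(S)}{C\sqrt{\ln\ln n}}\le c(S)\le\frac ph\,\Gamma(S)\quad\text{for all }S\subseteq N.$$

The work is in the lower bound, for which we construct random prices in (2). Each player raises or lowers prices around itself on about $\ln n$ distance scales. Its effect on a scale is inversely proportional to the square root of the intensity accumulated up to that scale. With this choice, the variance of the price gradient is bounded by a telescoping sum of order $\ln\ln n$. We then make the prices feasible by an operation that is monotone in the demand shocks. Monotonicity ensures that a player whose price is changed cannot contribute negatively to the bound.

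**Corollary 1.** *In the setting of Proposition 1, the inverse-square rule*

$$l_{i,S}=E\int_{\mathbb R^2}\frac{I_i(z)}{\big(\sum_{j\in S}I_j(z)\big)^{1/2}}\,dz,$$

*with $0/0=0$, is population monotonic. After division by $C\sqrt{\ln\ln n}$, it recovers a fraction $h/(Cp\sqrt{\ln\ln n})$.*

Indeed, the bills sum to $\Gamma(S)$, and an entrant can only enlarge the denominator. The rule requires no optimization, and a member's bill depends only on members within distance $2h$.

**Example 1.** Let each $Y_i$ equal $\pm1$ with equal probability. If all players share a location, then $\Gamma(N)=2\pi h\sqrt n$. If they are more than $2h$ apart, then $\Gamma(N)=2\pi hn$. If they form a regular grid in a square of side $h$, then $\Gamma(N)$ has order $h\sqrt{n\ln n}$, the rate found by Ajtai et al. (1984) for random matching.

When $p/h$ is large, it pays to ship well beyond distance $h$ to avoid a shortage. We account for this with nested regions, each of which holds a safety stock.

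**Proposition 2.** *For any locations in the plane, any independent demands, and $p\ge h$, there is a convex game $g$ with*

$$\frac{c(S)}{C\big(\sqrt{\ln\ln n}+\ln(p/h)\big)}\le g(S)\le c(S)\quad\text{for all }S\subseteq N.$$

*Hence a population monotonic scheme recovers a fraction $1/\big(C(\sqrt{\ln\ln n}+\ln(p/h))\big)$.*

**Remark 1.** If road distances lie between one and $\kappa$ times the Euclidean distances, these guarantees lose a factor of at most $\kappa$.

One might expect Proposition 1 to hold with a constant in place of $\sqrt{\ln\ln n}$. It does not.

**Proposition 3.** *For infinitely many $n$, there is a game in the plane with $p=h$ and independent, identically distributed demands such that $\Gamma(N)\ge C^{-1}(\ln\ln n)^{1/4}c(N)$.*

In these games the players lie in nested parallel corridors. It is then cheaper to concentrate shipments along the corridors than to spread them in all directions.

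## 5. General Networks

We now allow any metric and seek a guarantee that does not depend on $p/h$.

**Proposition 4.** *For any metric shipping costs, any independent demands, and $p\ge h$, there is a convex game $g$ with $c/(C\ln n)\le g\le c$. Hence a population monotonic scheme recovers a fraction $1/(C\ln n)$.*

The proof replaces the network by a random hierarchy of depots, in which each player belongs to $O(\ln n)$ pools. Both the distortion of distances and the repeated holding of safety stock cost a logarithmic factor. The two losses fall on different terms of (1), so they add rather than multiply.

**Proposition 5.** *For infinitely many $n$, there is a transshipment game on a line, with independent continuous log-concave demands and a ratio $p/h$ that depends on $n$, in which no population monotonic scheme recovers a fraction greater than $C\ln\ln n/\ln n$.*

With the same demands and free shipping, the game is convex by Proposition 1 of Chen et al. (2019). The failure is thus caused by shipping costs.

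In the construction, demand surges come in many sizes, and larger surges are much rarer. A small surge must be covered nearby, while a large one can draw on a wide area. One thin layer of stock therefore protects against all sizes at once, and the players of some size must be paying little for it. If more players of that size join, the required stock grows in proportion to their number. Population monotonicity prevents the coalition from raising their price.

The positive results survive a common shock, such as the systematic risk in Special Case 2 of Chen et al. (2019).

**Corollary 2.** *Suppose player $i$ has demand $X_i+U_i$. Assume that the $X_i$ are as in Section 3, and that each $U_i$ is a nonnegative, integrable, nondecreasing function of one random variable independent of $(X_1,\dots,X_n)$. Then Propositions 2 and 4 remain valid.*

## 6. Open Problems

**Constant recovery.** For fixed $p/h$, we do not know whether a constant fraction can always be recovered, in the plane or on general metrics. Proposition 3 rules this out only for multiples of $\Gamma$. Proposition 5 uses an extremely large ratio $p/h$ and says nothing about a fixed one.

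**Remaining gaps.** The worst-case error of $\Gamma$ for fixed $p/h$ lies between orders $(\ln\ln n)^{1/4}$ and $(\ln\ln n)^{1/2}$. Propositions 4 and 5 differ by a factor of order $\ln\ln n$.

**Heterogeneous costs.** Our proofs use symmetric shipping costs and common values of $h$ and $p$. One-way substitution and member-specific shortage costs are not covered.

## Appendix

Let $c^\circ(S)\le c(S)$ be the infimum of the expected cost over all $q\in\mathbb R^S$. If $y$ is a random vector that is feasible in (2) and has $Ey_i=0$ for all $i$, then

$$c^\circ(S)\ge E\sum_{i\in S}y_iY_i.\tag{A.1}$$

For a vector $x$ indexed by a set of players, let

$$\|x\|=\max\Big\{\sum_iy_ix_i:\ |y_i|\le h,\ |y_i-y_j|\le d_{ij}\Big\}.$$

In the plane, every feasible $y$ here extends to a 1-Lipschitz function on $\mathbb R^2$ with absolute value at most $h$.

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs, independent of the demands. We use four standard facts.

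**(F1)** For every $S$, $\frac12E\|(\varepsilon_iY_i)_{i\in S}\|\le E\|Y^S\|\le2E\|(\varepsilon_iY_i)_{i\in S}\|$ (Ledoux and Talagrand 1991, Lemma 6.3).

**(F2)** If $W=\sum_i\varepsilon_iv_i$ for fixed Euclidean vectors $v_i$, then $E|W|^4\le3(E|W|^2)^2$. Hence $E|W|\ge(E|W|^2/3)^{1/2}$.

**(F3)** Let $D\subset\mathbb R^2$ be a disc of radius $r$, and let $|u|_4$ be the fourth root of the average of $|u|^4$ over $D$. For smooth $u$, $\sup_D|u|^2\le C|u|_4(|u|_4+r|\nabla u|_4)$. This is the Gagliardo–Nirenberg inequality (Nirenberg 1959).

**(F4)** If $\xi$ is nondecreasing and 1-Lipschitz and $W$ is integrable, then $\xi(W)-E\xi(W)\le_{cx}W-EW$, where $\le_{cx}$ is the convex order. This order is preserved under independent sums (Shaked and Shanthikumar 2007, Chapter 3).

### Proof of Proposition 1

We first treat deviations of fixed size and random sign.

**Lemma 1.** *Let $z_j\in\mathbb R^2$ and $a_j\ge0$, for at most $n$ indices $j$. Put*

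$$B=E\|(\varepsilon_ja_j)_j\|,\qquad G=\int\Big(\sum_j\frac{a_j^2\,1_{\{|z-z_j|\le h\}}}{|z-z_j|^2}\Big)^{1/2}dz.$$

*Then $B\le G/\pi$. If the points form a set of diameter at most $h$, then also $G\le C\sqrt{\ln\ln n}\,B$.*

**Proof of Lemma 1.** By scaling, assume $h=1$ and $\sum_ja_j^2=1$.

Let $f$ be 1-Lipschitz with $|f|\le1$. Integrate the derivative of $(1-|z-z_j|)f(z)$ along each unit ray from $z_j$, and average over directions. This gives

$$f(z_j)=\frac1{2\pi}\int_{|z-z_j|\le1}\Big[f(z)-(1-|z-z_j|)\,\nabla f(z)\cdot\frac{z-z_j}{|z-z_j|}\Big]\frac{dz}{|z-z_j|}.$$

The right side is $\int(f,\nabla f)\cdot\Phi_j$ for a field $\Phi_j$ that does not depend on $f$, is supported on the disc, and satisfies $|\Phi_j(z)|\le\sqrt2/(2\pi|z-z_j|)$. Since $|(f,\nabla f)|\le\sqrt2$,

$$B\le\sqrt2\int E\Big|\sum_j\varepsilon_ja_j\Phi_j\Big|\le G/\pi.$$

For the second claim, let $K=\lceil\log_2n\rceil$, $V=\ln(40K)$, and $r_k=2^{-k}$. For $k\ge0$ define

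$$s_k(z)=\Big(\sum_j\frac{a_j^2}{(|z-z_j|+r_k)^2}\Big)^{1/2}.$$

Then

$$s_k\le s_{k+1}\le2s_k,\qquad s_k(z)\le\big(1+|z-z'|/r_k\big)\,s_k(z').\tag{A.2}$$

Let $\beta_{jk}=1/s_k(z_j)$ if $k\le K$ and $s_k(z_j)\le K$, and let $\beta_{jk}=0$ otherwise. These weights are nonincreasing in $k$. Put $\Lambda=\sum_{j,k}a_j^2\beta_{jk}$.

*Step 1: $G\le C(1+\Lambda)$.* Let $s(z)^2=\sum_ja_j^2/|z-z_j|^2$. The integrand of $G$ is supported in a disc of radius 2, and it is at most

$$s(z)=\sum_j\frac{a_j^2}{|z-z_j|^2\,s(z)}.$$

The terms with $|z-z_j|>1$ sum to at most 1 at each point. A term with $|z-z_j|\le r_{K+1}$ is at most $a_j/|z-z_j|$, so these terms integrate to at most $2\pi r_{K+1}\sqrt n\le\pi$.

On the annulus $r_{k+1}<|z-z_j|\le r_k$ with $k\le K$, (A.2) gives $s(z)\ge s_k(z)\ge s_k(z_j)/2$. The $j$th term integrates there to at most $Ca_j^2/s_k(z_j)\le Ca_j^2(\beta_{jk}+1/K)$. Summing over $j$ and $k\le K$ completes the step.

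*Step 2: a telescoping bound.* Define $\alpha_k(z)\ge0$ by

$$\alpha_k(z)^2=r_k^{-2}\sum_{j:\,|z-z_j|\le3r_k}a_j^2\beta_{jk}^2.$$

We claim that

$$\sum_k\alpha_k(z)^2\le CV\quad\text{for every }z.\tag{A.3}$$

Suppose $\alpha_k(z)>0$. Then $s_k(z)\le4K$ by (A.2). Also $s_0(z)\ge1/5$, because all points are within distance 4 of $z$.

Each $j$ in the sum has $\beta_{jk}\le4/s_k(z)$ and contributes at least $a_j^2/(Cr_k^2)$ to $s_{k+1}(z)^2-s_k(z)^2$. Since $s_{k+1}/s_k\in[1,2]$,

$$\alpha_k(z)^2\le C\Big(\frac{s_{k+1}(z)^2}{s_k(z)^2}-1\Big)\le C\ln\frac{s_{k+1}(z)}{s_k(z)}.$$

Summing up to the last $k$ with $\alpha_k(z)>0$ gives (A.3).

*Step 3: a random price function.* Fix a smooth $\psi:\mathbb R^2\to[0,1]$ that equals 1 on $|z|\le1$ and 0 on $|z|\ge2$. Let

$$f_k(z)=\sum_j\varepsilon_ja_j\beta_{jk}\,\psi\Big(\frac{z-z_j}{r_k}\Big),\qquad f=\sum_kf_k,\qquad M(x)=\sup_{0<|z-x|\le1}\frac{|f(z)-f(x)|}{|z-x|}.$$

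We show that, for each fixed $x\in\mathbb R^2$,

$$EM(x)^2\le CV,\qquad E\sup_{|z-x|\le1}f(z)^2\le CV.\tag{A.4}$$

The gradient $\nabla f_k(z)$ involves only indices with $r_k<|z-z_j|<2r_k$. For fixed $z$, these gradients are therefore independent over $k$. They have mean zero, and $E|\nabla f_k(z)|^2\le C\alpha_k(z)^2$. Put $F_\ell=\sum_{k<\ell}f_k$. By (A.3) and Doob's inequality,

$$E|\nabla f(z)|^2\le CV,\qquad E\max_\ell|\nabla F_\ell(x)|^2\le CV.\tag{A.5}$$

For $\ell\ge0$, let $D_\ell$ be the disc of radius $r_\ell$ about $x$. On $D_\ell$ define

$$R_\ell(z)=f(z)-F_\ell(x)-\nabla F_\ell(x)\cdot(z-x),$$

and write $[u]=(E|u|_4^4)^{1/4}$. By (A.5) and (F2), $[\nabla R_\ell]\le C\sqrt V$. We bound $[R_\ell]$ one scale at a time.

For $k<\ell$, the contribution of $f_k$ is its first-order Taylor remainder at $x$. In that remainder, the coefficient of $\varepsilon_j$ has size at most $Ca_j\beta_{jk}r_\ell^2/r_k^2$, and it vanishes unless $|x-z_j|\le3r_k$. By (F2), the norm of the remainder is at most $Cr_\ell2^{k-\ell}\alpha_k(x)$.

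For $k\ge\ell$ and $z\in D_\ell$, monotonicity of the weights gives

$$Ef_k(z)^2\le\sum_{j:\,|x-z_j|\le3r_\ell}a_j^2\beta_{j\ell}^2\,1_{\{|z-z_j|\le2r_k\}}.$$

Each indicator has root mean square at most $2r_k/r_\ell$ on $D_\ell$. By (F2) and Minkowski's inequality, $[f_k]^2\le C2^{\ell-k}r_\ell^2\alpha_\ell(x)^2$.

Adding over all $k$, we obtain $[R_\ell]\le Cr_\ell w_\ell$, where $w_\ell=\sum_{k\le\ell}2^{k-\ell}\alpha_k(x)$. By (A.3),

$$\sum_\ell w_\ell^2\le4\sum_k\alpha_k(x)^2\le CV.$$

Now (F3) and the Cauchy–Schwarz inequality give

$$E\sum_{\ell\ge0}\Big(\sup_{D_\ell}\frac{|R_\ell|}{r_\ell}\Big)^4\le CV\sum_\ell w_\ell^2\le CV^2.\tag{A.6}$$

Considering $r_{\ell+1}<|z-x|\le r_\ell$ for each $\ell$ shows that

$$M(x)\le\max_\ell|\nabla F_\ell(x)|+4\sup_\ell\sup_{D_\ell}|R_\ell|/r_\ell.$$

Since $R_0=f$, both parts of (A.4) follow from (A.5) and (A.6).

*Step 4: feasible prices.* By (A.4), we can choose $\lambda=C\sqrt V$ so that $P(M(z_i)>\lambda)\le1/4$ for every $i$. Put

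$$y_i=\min_j\{f(z_j)+\lambda|z_i-z_j|\}.$$

Then $y_i\le f(z_i)$, with equality if $M(z_i)\le\lambda$. Moreover, $y_i$ is nondecreasing in each sign, because all coefficients of $f$ are nonnegative.

Fix the other signs and change $\varepsilon_i$ from $-1$ to $1$. The value $y_i$ does not fall. If $M(z_i)\le\lambda$ after the change, then $y_i$ rises at least as much as $f(z_i)$ does, namely by $2a_i\sum_k\beta_{ik}$. Since $P(M(z_i)\le\lambda\mid\varepsilon_i=1)\ge1/2$,

$$E\sum_i\varepsilon_ia_iy_i\ge\Lambda/2.$$

We have $|y_i-y_j|\le\lambda|z_i-z_j|\le\lambda$. Thus $((y_i-y_1)/\lambda)_i$ is feasible in the definition of $\|\cdot\|$. Also $|y_1|\le\max_j|f(z_j)|$, so $Ey_1^2\le CV$ by (A.4). Consequently,

$$\lambda B\ge\Lambda/2-E\Big|y_1\sum_i\varepsilon_ia_i\Big|\ge\Lambda/2-C\sqrt V.$$

Finally, $B\ge E|\sum_i\varepsilon_ia_i|\ge1/\sqrt3$ by (F2). Hence $1+\Lambda\le C\sqrt V\,B$, and Step 1 finishes the proof. □

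Next we combine prices constructed in different regions. Let $\mathcal G_0,\mathcal G_1,\dots$ be nested partitions of the plane into half-open squares, where the squares of $\mathcal G_k$ have side $2^{k-1}h$. Put $\rho_k=2^{k+1}h$. We write $S\cap A$ for the members of $S$ located in square $A$.

**Lemma 2.** *Fix $k$ and $S$. For each $A\in\mathcal G_k$, let $f_A$ be a random 1-Lipschitz function on $\mathbb R^2$ that is determined by $Y^{S\cap A}$. Suppose that $Ef_A(z)=0$ and $-h\le f_A(z)\le\min(p,\rho_k)$ for all $z$. Then*

$$\sum_{A\in\mathcal G_k}E\sum_{i\in S\cap A}f_A(z_i)Y_i\le90\,c^\circ(S).$$

**Proof of Lemma 2.** Let $\chi_A(z)=(1-4\,\mathrm{dist}(z,A)/\rho_k)^+$. Each $\chi_Af_A$ is 5-Lipschitz, and at most nine of the $\chi_A$ are positive at any point. Therefore $y_i=\frac1{90}\sum_A\chi_A(z_i)f_A(z_i)$ is feasible in (2), and it has mean zero. For $i\notin A$, independence gives $E[f_A(z_i)Y_i]=0$. The claim now follows from (A.1). □

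For $A\in\mathcal G_0$, let $f$ be an extension to the plane of a maximizer in $\|Y^{S\cap A}\|$, and take $f_A=(f-Ef)/2$. Lemma 2 gives $\sum_AE\|Y^{S\cap A}\|\le180\,c^\circ(S)$.

Each square of $\mathcal G_0$ has diameter less than $h$. Apply Lemma 1 conditionally on the demands, with $a_i=|Y_i|$, and then apply (F1):

$$\Gamma(S)\le\sum_{A\in\mathcal G_0}\Gamma(S\cap A)\le C\sqrt{\ln\ln n}\sum_{A\in\mathcal G_0}E\|Y^{S\cap A}\|\le C\sqrt{\ln\ln n}\;c^\circ(S).\tag{A.7}$$

In the other direction, Lemma 1 and (F1) give

$$E\|Y^S\|\le\Gamma(S).\tag{A.8}$$

By (2), $Q_S(x)\le(p/h)\|x\|$. Ordering $q_i=EX_i$ therefore costs at most $(p/h)\Gamma(S)$. □

### Proof of Proposition 2

For $r\in(0,\infty]$, let $h_r=\min(h,r)$ and $p_r=\min(p,r)$. Define the single-location cost

$$\nu_r(S)=\min_{s\in\mathbb R}E\big[h_r(s-Y_S)^++p_r(Y_S-s)^+\big].$$

With $\theta=(h_r+p_r)/h_r\ge2$, its standard dual form is

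$$\nu_r(S)=h_r\max\{E[RY_S]:\ 0\le R\le\theta,\ ER=1\}.\tag{A.9}$$

The maximum is attained by a function of $Y_S$. The next two lemmas do not use planarity.

**Lemma 3.** *There is a convex game $\hat\nu_r$ with $\nu_r\le\hat\nu_r\le78\,\nu_r$.*

**Proof of Lemma 3.** Normalize $h_r=1$, and let $\phi(v)=v\ln v-v+1$. Call $v_i$ a *density* if it is a function of $Y_i$ with values in $[0,\theta]$ and mean 1. Define

$$\hat\nu_r(S)=\sup\Big\{\sum_{i\in S}E[v_iY_i]:\ v_i\text{ densities},\ \sum_{i\in S}E\phi(v_i)\le\ln\theta\Big\}.$$

The choice $v_i\equiv1$ is strictly feasible, so Lagrangian duality gives

$$\hat\nu_r(S)=\inf_{t\ge0}\Big\{t\ln\theta+\sum_{i\in S}\Psi_i(t)\Big\},\qquad\Psi_i(t)=\sup_{v_i}E[v_iY_i-t\phi(v_i)].$$

Each $\Psi_i$ is nonincreasing. Given multipliers for two coalitions, use the larger one for their union and the smaller one for their intersection. The sum of the two objectives does not increase, which proves submodularity.

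If $R$ is feasible in (A.9), put $v_i=E[R\mid Y_i]$. Relative entropy with respect to a product measure is superadditive, so $\sum_iE\phi(v_i)\le E[R\ln R]\le\ln\theta$. Hence $\nu_r\le\hat\nu_r$.

Conversely, fix feasible densities, and let $T=\sqrt\theta$ and $\gamma=1/26$. We have

$$v\le13\,\phi(v)/\ln\theta\quad\text{for }v\ge T.\tag{A.10}$$

To see this, note that $\phi(v)/v$ increases for $v\ge1$. With $u=\ln T$, the ratio $\phi(T)/(T\ln\theta)$ equals $(u-1+e^{-u})/(2u)$. This increases in $u$ and exceeds $1/13$ at $u=\frac12\ln2$.

Write $v_i-1=\xi_i+\eta_i$, where $\xi_i$ and $\eta_i$ are the centered versions of $\min(v_i,T)$ and $(v_i-T)^+$.

For the first part, $-1\le\xi_i\le T$, and $E\phi(1+\xi_i)\le E\phi(v_i)$ by (F4). Number the players with $E[\xi_iY_i]>0$ as $1,2,\dots$, and set

$$R_0=1,\qquad R_i=R_{i-1}\big(1+\gamma\xi_i1_{\{R_{i-1}\le T\}}\big).$$

This martingale stays in $[0,\theta]$, because $T(1+\gamma T)\le\theta$. Step $i$ increases $E[R\ln R]$ by at most $E\phi(1+\gamma\xi_i)\le\gamma E\phi(v_i)$. Thus $E\phi(R_i)\le\gamma\ln\theta$, and (A.10) gives $E[R_i1_{\{R_i>T\}}]\le1/2$. The final value $R$ therefore satisfies $E[RY_i]\ge(\gamma/2)E[\xi_iY_i]$ for all $i\in S$. By (A.9), $\sum_iE[\xi_iY_i]\le52\,\nu_r(S)$.

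For the second part, (A.10) gives $\sum_iE(v_i-T)^+\le13$. Let

$$R=\theta-(\theta-1)\prod_{i\in S}\Big(1-\frac{\gamma\eta_i}{\theta-1}\Big).$$

The factors are nonnegative, and their product is at most $e^{1/(2(\theta-1))}\le\theta/(\theta-1)$. So $R$ is feasible in (A.9), and $E[RY_i]=\gamma E[\eta_iY_i]$. Hence $\sum_iE[\eta_iY_i]\le26\,\nu_r(S)$. Adding the two parts proves the lemma. □

A *depot forest* for $S$ is a finite rooted forest with the following properties. Each node $A$ is a nonempty subset of $S$. The roots partition $S$, and the children of a node are disjoint subsets of it. Each node has a depot $\delta(A)\in A$ and a number $r_A>0$. For a root, $r_A\ge p$. For any other node, $r_A$ is at least the distance from its depot to its parent's depot.

Let $A(i)$ be the lowest node containing $i$, and let $e_i$ be the $i$th unit vector.

**Lemma 4.** *For any depot forest,*

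$$c(S)\le E\,Q_S\Big(\sum_{i\in S}Y_i\big(e_i-e_{\delta(A(i))}\big)\Big)+2\sum_A\nu_{r_A}(A).$$

**Proof of Lemma 4.** Let $L_A(x)=h_{r_A}(-x)^++p_{r_A}x^+$. We first choose safety stocks $s_A\ge0$ with $EL_A(Y_A-s_A)\le2\nu_{r_A}(A)$.

If $r_A<h$, take $s_A=0$ and use $E|Y_A|\le2\min_sE|Y_A-s|$. Otherwise, take the positive part of an optimal $s$. When that $s$ is negative, the cost at zero is at most $2p_{r_A}EY_A^+\le2p_{r_A}E(Y_A-s)^+$, as required.

Working up from the leaves, define the load $W_A$ on depot $A$ and its request $Z_A$ to its parent:

$$W_A=\sum_{i:\,A(i)=A}Y_i+\sum_{B\text{ child of }A}(Z_B-EZ_B),\qquad
Z_A=\begin{cases}W_A,&r_A<h,\\(W_A-s_A)^+,&h\le r_A<p,\\0,&r_A\ge p.\end{cases}$$

The summands of $W_A$ are independent. By induction and (F4), $W_A\le_{cx}Y_A$. Also $EZ_A\ge0$.

Let each player order its mean demand. In addition, for each node $A$, let its depot order $s_A+\sum_{B\text{ child of }A}EZ_B$. These orders are nonnegative. Demand minus stock equals the vector in the statement plus

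$$\sum_A\Big[(W_A-s_A-Z_A)\,e_{\delta(A)}+Z_A\big(e_{\delta(A)}-e_{\delta(\mathrm{parent}(A))}\big)\Big],$$

where the second term is absent for roots. In each of the three cases, $Q_S$ of the bracket is at most $L_A(W_A-s_A)$. The lemma follows from subadditivity of $Q_S$ and $W_A\le_{cx}Y_A$. □

Let $m\ge0$ be the least integer with $\rho_m\ge p$, so that $m\le\log_2(p/h)$. Consider the convex game

$$g_0(S)=\Gamma(S)+\sum_{k=0}^m\sum_{A\in\mathcal G_k}\hat\nu_{\rho_k}(S\cap A).$$

The nonempty sets $S\cap A$, for $A\in\mathcal G_k$ and $k\le m$, form a depot forest with $r_A=\rho_k$ and any choice of depots. We keep one node per square even if two squares contain the same members.

If $y$ is feasible in (2) and $i$ lies in $A\in\mathcal G_0$, then $|y_i-y_{\delta(A)}|\le h$. By (A.8), the first term in Lemma 4 is therefore at most

$$\sum_{A\in\mathcal G_0}E\|Y^{S\cap A}\|\le\sum_{A\in\mathcal G_0}\Gamma(S\cap A)\le5\,\Gamma(S).$$

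The last step uses the Cauchy–Schwarz inequality and the fact that a disc of radius $h$ meets at most 25 squares of $\mathcal G_0$. Hence $c\le5g_0$.

For the reverse bound, fix $k$ and let $f_A$ be the constant function $h(R_A-1)$, where $R_A$ attains (A.9) for $\nu_{\rho_k}(S\cap A)$. Lemma 2 gives $\sum_{A\in\mathcal G_k}\nu_{\rho_k}(S\cap A)\le90\,c^\circ(S)$. Together with Lemma 3 and (A.7),

$$g_0(S)\le C\big(\sqrt{\ln\ln n}+m+1\big)\,c^\circ(S).$$

Rescaling $g_0$ proves the proposition. □

### Proof of Proposition 3

Let $J\ge1$ and $K=2^J$. Place a player at each point $(x,y)\in[0,1)^2$ whose coordinates have $K$ binary digits and whose ordinate $y$ has digit zero in positions $1,2,4,\dots,K$. Then $n=4^K/(2K)$, so $J$ has order $\ln\ln n$. Take $h=p=2$ and $X_i=1+\varepsilon_i/\sqrt n$.

Let $\mu$ be the uniform probability measure on the players. Let $\tau_k=2^{j}$, where $j$ is the number of forced digits among the first $k$. Thus $\tau_k$ has order $k+1$. Let $\Omega_k$ be the union of the dyadic intervals of length $2^{-k}$ that contain a player's ordinate. These sets are nested, and $|\Omega_k|=1/\tau_k$. Hence $\sum_{k\le K}|\Omega_k|$ has order $J$. An occupied dyadic rectangle of width $2^{-l}$ and height $2^{-k}$ has mass $2^{-l-k}\tau_k$.

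If $z\in[0,1)\times\Omega_k$, then for each $l\le k$ the dyadic square of side $2^{-l}$ containing $z$ has mass $4^{-l}\tau_l$. It follows that

$$\sum_iI_i(z)\ge C^{-1}\sum_{l\le k}\tau_l\ge C^{-1}(k+1)^2.$$

Therefore $\Gamma(N)\ge C^{-1}\sum_k|\Omega_k|\ge J/C$.

To bound $c(N)$, let every player order 1. Choose $M=2^m\ge1$ within a factor 2 of $\sqrt J$. Refine the unit square by revealing first $m$ digits of $y$, then alternately a digit of $x$ and a digit of $y$, and finally the remaining digits of $x$.

Whenever a rectangle $R$ splits into two occupied halves $R'$ and $R''$, their point sets are translates of each other. Write $\mu_{R'}$ and $\mu_{R''}$ for the uniform probability vectors on them. The Haar expansion is

$$Y^N=Y_N\,\mu+\sum_R\xi_R(\mu_{R'}-\mu_{R''}),\qquad\xi_R=(Y_{R'}-Y_{R''})/2.$$

The $\xi_R$ are centered and uncorrelated, with variances $\mu(R)/4$. The first term costs at most $2E|Y_N|\le2$. We settle each other term by shipping between corresponding points of the two halves, along rows or columns, and we net opposite flows. Let $n_r$ and $n_c$ be the numbers of rows and columns of players.

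When digit $l+1$ of $x$ is revealed, a rectangle has height $2^{-k}$ with $k=\min(l+m,K)$, and it meets $n_r2^{-k}\tau_k$ rows. The resulting flow at any point of a row has variance at most

$$\frac{2^{k-l}}{\tau_kn_r^2}\le\frac{M}{\tau_ln_r^2}.$$

Summing over $l$ gives at most $CMJ/n_r^2$. Horizontal shipments therefore have expected cost at most $C\sqrt{MJ}$.

When digit $k+1$ of $y$ is revealed, a rectangle of width $2^{-l}$ meets $n_c2^{-l}$ columns. The resulting flow is confined to heights in $\Omega_k$ and has variance at most $2^{l-k}\tau_k/n_c^2$. For $k<m$ we have $l=0$, and these variances sum to at most $C/n_c^2$. For $k\ge m$ we have $2^{l-k}=2/M$.

Suppose a height $y$ lies in exactly $\kappa(y)$ of the sets $\Omega_k$. The total flow in a column at that height has variance at most $C(1+\kappa(y)^2/M)/n_c^2$. Since $\int\kappa\le CJ$, vertical shipments have expected cost at most $C(1+J/\sqrt M)$.

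Altogether $c(N)\le CJ^{3/4}$, which proves the proposition. □

### Proof of Proposition 4

Fakcharoenphol et al. (2004) show that every metric $d$ on at most $n$ points admits a random ultrametric $\hat d$ with $\hat d\ge d$ and $E\hat d_{ij}\le C(\ln n)\,d_{ij}$ for all $i,j$. Apply this to the distinct locations, and round positive distances up to powers of two.

The distinct balls of $\hat d$ form a tree whose leaves are the locations. Let $r_A$ be the $\hat d$-diameter of the parent of node $A$, with $r_A=\infty$ at the root. At each internal node, call one child with the most players *heavy*. Call all other nodes, including the root, *light*.

A light child has at most half of its parent's players. Each player therefore lies in at most $1+\log_2n$ light nodes. Define the convex game

$$g_0(S)=E_{\hat d}\sum_{A\text{ light}}\hat\nu_{r_A}(S\cap A).$$

Fix $\hat d$. For each light $A$ meeting $S$, follow heavy children down to a leaf. Let $\delta(A)$ be a member of $S\cap A$ that is $\hat d$-nearest to this leaf.

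Suppose $B$ is light, meets $S$, and has $A$ as its next light ancestor. The tree parent of $B$ is a ball that contains the leaf chosen for $A$ and a member of $S$. It therefore contains $\delta(A)$, so the two depots are within distance $r_B$. Thus the nonempty sets $S\cap A$ with $A$ light form a depot forest.

A player whose lowest light node is $A$ is located at the leaf chosen for $A$, and hence at $\delta(A)$. So the first term in Lemma 4 vanishes, and $c\le2g_0$.

Conversely, take any $q\in\mathbb R^S$ and optimal random decisions $(t,o,u)$ in (1). The net surplus of $S\cap A$ is at most its leftovers plus its outgoing shipments. Its net deficit is at most its shortages plus its incoming shipments. Using $s=\sum_{i\in S\cap A}(q_i-EX_i)$ in the definition of $\nu_{r_A}$ gives

$$\nu_{r_A}(S\cap A)\le E\Big[\sum_{i\in S\cap A}(ho_i+pu_i)+r_A\sum_{i,j:\ |A\cap\{i,j\}|=1,\ i\ne j}t_{ij}\Big],$$

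where the last term is absent at the root.

For nodes that contain $i$ but not $j$, the values $r_A$ are distinct powers of two, each at most $\hat d_{ij}$. They sum to at most $2\hat d_{ij}$. Hence

$$\sum_{A\text{ light}}\nu_{r_A}(S\cap A)\le(1+\log_2n)\,E\sum_i(ho_i+pu_i)+4\sum_{i,j}\hat d_{ij}\,Et_{ij}.$$

The decisions do not depend on $\hat d$. Averaging over $\hat d$ and applying Lemma 3 gives $g_0\le C(\ln n)\,c^\circ$. Rescaling $g_0$ completes the proof. □

### Proof of Proposition 5

Fix an integer $m\ge2$. Let $b=9m^3$, and for $k=1,\dots,m$ let

$$w_k=(3m^2)^{k-1},\qquad r_k=e^{\lambda mw_k}.$$

We will take $\lambda$ large with $m$ fixed. Set $h=1$ and $p=r_m$.

The *sites* are the points $\sum_{k=1}^{m-1}2r_kj_k$ of the line, with digits $j_k\in\{0,\dots,b-1\}$. A *level-$k$ block* consists of the $b^{k-1}$ sites that share the digits $j_k,\dots,j_{m-1}$. There are $b^{m-k}$ such blocks. For large $\lambda$, distinct level-$k$ blocks are at least $r_k$ apart, and a level-$(k+1)$ block has diameter at most $4br_k$.

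Each block has a *team* of $m$ players at its leftmost site. A player in the team of a level-$k$ block is said to have level $k$. Its demand is

$$X_i=b^{k-1}T_i/w_k,$$

where $T_i$ is exponential with rate $\lambda$, conditioned on $T_i\le w_k$. The $T_i$ are independent. These demands are continuous and log-concave. They are bounded uniformly in $\lambda$, and their means tend to zero as $\lambda\to\infty$.

The number of players lies between $b^{m-1}$ and $b^m$. Hence $m\ge C^{-1}\ln n/\ln\ln n$.

*Coalitions containing a full level are expensive.* Suppose $S$ contains all players of level $k$. With probability at least $2^{-m}r_k^{-1/2}$, all members of a given level-$k$ team have $T_i\ge w_k/2$. Their total demand is then at least $mb^{k-1}/2$.

If that team's block holds less than $mb^{k-1}/4$ units, then on this event at least $mb^{k-1}/4$ units are imported or short, at a cost of at least $r_k$ each. The resulting expected cost tends to infinity with $\lambda$. Otherwise, every level-$k$ block holds at least that much, so total stock is at least $mb^{m-1}/4$. Since mean demand tends to zero, for large $\lambda$ we obtain

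$$c(S)\ge mb^{m-1}/5.\tag{A.11}$$

*Transversals are cheap.* A *transversal* $H$ contains exactly one player from each team. Let each level-1 member order 2, and let each member of level $j\ge2$ order $b^{j-1}/m$. Total stock, and hence holding cost, is at most $3b^{m-1}$.

Let $\mathcal E_k$ be the event $\sum_{i\in H}T_i\le3mw_k$. Since $Ee^{\lambda T_i/2}\le2$, it fails with probability at most $2^nr_k^{-3/2}$. On $\mathcal E_k$, the demands in each level-$k$ block satisfy the following bounds.

- A member of level $j>k$ has demand at most $3mw_kb^{j-1}/w_j\le b^{j-1}/m$, which is its own order.
- The member of level $k$ has demand at most $b^{k-1}$.
- If $k\ge2$, the members of lower levels have total demand at most $3mw_kb^{k-2}/w_{k-1}=b^{k-1}$, because $b^{j-1}/w_j$ increases in $j$.

The level-1 members of the block hold $2b^{k-1}$ units. So on $\mathcal E_k$, every level-$k$ block can serve its own demand.

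On $\mathcal E_1$ there is thus no shipping or shortage cost. On $\mathcal E_{k+1}\setminus\mathcal E_k$, shipping costs at most $4br_k$ per unit of demand. Outside $\mathcal E_m$, shortages cost $r_m$ per unit. As demand is bounded, the expectation of all these costs tends to zero. For large $\lambda$,

$$c(H)\le4b^{m-1}.\tag{A.12}$$

*Averaging.* Let $l$ be population monotonic and recover a fraction $\alpha$. Choose a transversal $H$ uniformly at random. Let $L_k$ be the expected total bill of its level-$k$ members in coalition $H$. By (A.12), $\sum_kL_k\le4b^{m-1}$.

Let $S_k$ consist of $H$ and all players of level $k$. For such a player $i$, let $H^i$ be obtained from $H$ by making $i$ the representative of its team. Then $H^i\subseteq S_k$, and $H^i$ has the distribution of $H$ conditioned on $i\in H$. Therefore

$$E\,l_{i,S_k}\le E\,l_{i,H^i}=m\,E\big[l_{i,H}1_{\{i\in H\}}\big].$$

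The other members of $S_k$ pay no more than they do in $H$. So the expected total bill in $S_k$ is at most $mL_k+\sum_{j\ne k}L_j$. Summing over $k$ and using (A.11),

$$\alpha\,m^2b^{m-1}/5\le(2m-1)\cdot4b^{m-1}.$$

Hence $\alpha\le40/m\le C\ln\ln n/\ln n$. □

### Proof of Corollary 2

Let $c'$ be the game with demands $X_i+U_i$, and let $c_i$ be the newsvendor cost of $U_i$ alone. Adding order vectors and using subadditivity of $Q_S$ gives $c'(S)\le c(S)+\sum_{i\in S}c_i$. Conditioning on the $U_i$ gives $c'(S)\ge c^\circ(S)$.

Now set shipping costs to zero and condition on the $X_i$. This shows that $c'(S)$ is at least the newsvendor cost of $\sum_{i\in S}U_i$. That cost equals $\sum_{i\in S}c_i$, because the $U_i$ are comonotonic.

The proofs of Propositions 2 and 4 provide a convex game $g$ with $\alpha c\le g\le c^\circ$, where $\alpha\le1$ is the stated fraction. The convex game $\frac12\big(g(S)+\sum_{i\in S}c_i\big)$ then lies between $\frac\alpha2c'(S)$ and $c'(S)$. □
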